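# Pruning Explicit Submodular Objectives: Conditional Tightness for Coverage and Directed Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment pruning shrinks a ground set of $n$ elements to a core that still holds a good solution of size at most $k$. Kuhnle proved that the best containment factor for monotone submodular functions is $1-1/e$ in the value-oracle model. For non-monotone functions he obtained $1/2-\varepsilon$ and asked whether this can be improved. We show that both factors are barriers even when the objective is written out in the input.

Our main result concerns the cut function of an unweighted acyclic digraph. Assume the Exponential Time Hypothesis (ETH), and fix $c,\delta,\varepsilon>0$. Then no polynomial-time algorithm finds a core of $k^c n^{1-\delta}$ vertices with containment $1/2+\varepsilon$. In particular, the known $1/2$-approximation for cardinality-constrained Max-DiCut is optimal under ETH.

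Under a non-uniform nondeterministic form of ETH, the same barrier holds for arbitrary approximate kernels. This problem therefore has a parameterized approximation scheme, while the best ratio of its polynomial-size kernels is exactly $1/2$. For coverage functions, beating $1-1/e$ by a constant with a core of sufficiently small linear size would imply $\mathrm P=\mathrm{NP}$.

## 1 Introduction

**Pruning a ground set.** An expensive solver is often run after most candidates have been discarded. Nath and Kuhnle [NK25] and Kuhnle [Kuh26] judge this first stage by the best solution that survives it.

**Problem 1.1 (Containment pruning [Kuh26]).** Let $f:2^N\to\mathbb R_{\ge0}$ be submodular, and write $\mathrm{OPT}_j=\max_{|T|\le j}f(T)$. Given $k\le p$, find $P\subseteq N$ with $|P|\le p$ and
$$\max_{T\subseteq P,\ |T|\le j}f(T)\ \ge\ \alpha\cdot \mathrm{OPT}_j\qquad\text{for all }j\le k .$$
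The set $P$ is the *core* and $\alpha$ is the *containment factor*.

For monotone $f$, greedy gives $\alpha=1-1/e$. Polynomially many value queries cannot improve this by $\varepsilon$, even when $p$ is about $\varepsilon n/60$ [Kuh26, Theorem 3.1]. For non-monotone $f$, disjoint greedy runs give $\alpha=1/2-\varepsilon$ with $p=O(k/\varepsilon)$ [Kuh26, Theorem 4.1]. That paper leaves the interval $[1/2,\,1-1/e]$ open.

**Why explicit objectives might be easier.** The experiments in [Kuh26] use graph cuts and facility location with a size penalty, and they report containment close to $1$. Such objectives are given explicitly, so a pruning algorithm can inspect them or solve relaxations of them. Query lower bounds do not restrict these algorithms. For cuts, no superpolynomial query bound is even possible, since the values on sets of size at most two determine the function.

**The gap.** Ordinary inapproximability does not settle the question either. A pruning algorithm returns neither a solution nor an estimate of its value, and the quality of a core is itself hard to check. Undirected Max-Cut shows that the difference is real: it is APX-hard, yet keeping the vertices of highest degree gives containment close to $1$. We ask whether access to the input allows better pruning for other basic objectives.

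### 1.1 Contributions

Throughout, $c\ge1$ and $\delta,\varepsilon\in(0,1)$ are arbitrary constants. All our lower bounds hold even if only the budget $j=k$ is required.

- **The factor $1/2$ is tight for directed cuts.** Under ETH, polynomial-time pruning to $k^cn^{1-\delta}$ vertices cannot guarantee $1/2+\varepsilon$ (Theorem 4.1). This closes the interval above for efficient algorithms and cores of this size. It also shows that the $1/2$-approximation of Ageev, Hassin and Sviridenko [AHS01] is optimal under ETH (Corollary 4.2).

- **A tight threshold for polynomial kernels.** Under non-uniform nondeterministic ETH, replacing the core by an arbitrary string of $k^cn^{1-\delta}$ bits does not help (Theorem 4.4). Size $(k/\varepsilon)^{O(k)}$ suffices for $1-\varepsilon$ (Theorem 4.5). The survey [FKLM20] points out the lack of problems with a tight constant ratio for polynomial-size kernels. This gives one.

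- **The factor $1-1/e$ is tight for explicit coverage.** If $\mathrm P\ne\mathrm{NP}$, there is $r=r(\varepsilon)>0$ such that polynomial-time pruning to $rn+k^c$ sets cannot guarantee $1-1/e+\varepsilon$ (Theorem 3.1).

| Objective | Output size | Achievable in polynomial time | Upper limit (this paper) |
|---|---|---|---|
| Coverage | $rn+k^c$ sets | $1-1/e$ (greedy) | $1-1/e+\varepsilon$, if $\mathrm P\neq\mathrm{NP}$ |
| Directed cut | $k^cn^{1-\delta}$ vertices | $1/2-\varepsilon$ [Kuh26] | $1/2+\varepsilon$, under ETH |
| Directed cut | kernel of $k^cn^{1-\delta}$ bits | $1/2$ [AHS01] | $1/2+\varepsilon$, under non-uniform nondeterministic ETH |
| Directed cut | $(k/\varepsilon)^{O(k)}$ vertices | $1-\varepsilon$ (Theorem 4.5) | |
| Undirected cut | $O(k/\varepsilon)$ vertices | $1-\varepsilon$ (Theorem 4.5) | |

*Table 1: Containment factors and kernel ratios for explicit objectives.*

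**Paper organization.** Section 2 gives the definitions and a lemma that turns pruning into a satisfiability algorithm. Sections 3 and 4 treat monotone and non-monotone objectives, and Section 5 lists open problems. Appendix A discusses earlier work and the sources of our techniques. Appendices B–E contain the full proofs.

## 2 Preliminaries

A *coverage function* is given by a list of $n$ subsets of a finite universe. Its value on a subfamily is the fraction of the universe covered. The *directed cut function* of a digraph on $n$ vertices counts the arcs with tail in $S$ and head outside $S$. Both are non-negative and submodular. *Max-$k$-DiCut* asks for the largest directed cut with $|S|\le k$.

A randomized pruning algorithm must always respect its size bound. Its containment guarantee need only hold in expectation.

An *$\alpha$-approximate kernel* [LPRS17] consists of two deterministic polynomial-time algorithms. The first maps the input to a reduced instance, whose bit length is the *size* of the kernel. The second sees the original input and lifts any $\beta$-approximate solution of the reduced instance to an $\alpha\beta$-approximate solution. We allow the reduced instance to belong to any optimization problem whose solutions have polynomial length.

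### 2.1 Complexity assumptions

Let $\mathcal F_\nu$ be the set of CNF formulas with at most $\nu$ variables, at most $\nu$ clauses, and at most three literals per clause. We include the two constant formulas.

- *ETH* says that satisfiability in $\mathcal F_\nu$ cannot be decided in time $2^{o(\nu)}$. This is equivalent to the usual formulation by the sparsification lemma [IPZ01].
- *Randomized ETH* says the same for bounded-error algorithms.
- *Non-uniform nondeterministic ETH* says that unsatisfiability in $\mathcal F_\nu$ has no nondeterministic circuits of size $2^{o(\nu)}$. See [CGI+16] for hypotheses of this kind.

### 2.2 From pruning to deciding

We will combine many formulas into one instance and read from the core which formulas the algorithm favors. The next lemma shows that this weak information is enough. It follows the self-reduction arguments for selective sets [Sel79, Ogi95].

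**Lemma 2.1 (Marking).** Fix $\theta\in(0,1]$ and an efficiently computable $m=m(\nu)\le2^\nu$. Suppose that $\mathcal F_\nu$ is divided into $\mathrm{poly}(\nu)$ types, computable in polynomial time. Suppose also that a procedure, given $m$ formulas of one type,

1. marks at most $\theta m/2$ of them, and
2. if exactly one is satisfiable, marks that one with probability at least $\theta$.

Then satisfiability in $\mathcal F_\nu$ can be decided with $\mathrm{poly}(m,\nu)$ calls and additional time. The algorithm is deterministic if the procedure is, and has bounded error otherwise.

*Proof.* Maintain a list of formulas, starting with the input. For each variable in turn, replace every member by its two restrictions. Then, while some type has at least $m$ members, run the procedure $\nu^2$ times on $m$ of them and delete the one marked least often. The deleted formula was marked in at most a $\theta/2$ fraction of the runs.

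A deletion can remove the last satisfiable member only if it was the sole satisfiable formula among those $m$. By Hoeffding's inequality this has probability at most $e^{-\theta^2\nu^2/2}$. For a deterministic procedure it cannot happen. There are at most $m\cdot\mathrm{poly}(\nu)$ deletions, so the total error is $o(1)$. At the end every member is constant, and we accept if one is true. ∎

## 3 Monotone Pruning

**Does seeing the set system help?** The oracle bound of [Kuh26] hides a random optimum from the algorithm. In an explicit instance we can instead hide which of many formulas is satisfiable.

**Theorem 3.1 (Pruning Hardness for Coverage).** For every $\varepsilon>0$ there is $r>0$ such that the following holds for every $c\ge1$. If a deterministic polynomial-time algorithm prunes every coverage instance to at most $rn+k^c$ sets with containment $1-1/e+\varepsilon$ at budget $k$, then $\mathrm P=\mathrm{NP}$. A randomized such algorithm implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

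*Proof sketch (full proof in Appendix B).* Apply Feige's reduction to each of $m$ formulas. Place the resulting set systems on one universe so that they are $t$-wise independent, for a large constant $t$. Mixing sets from different systems then covers no more than about $1-1/e$. A better core must keep $\Omega(k)$ sets from a satisfiable system, and it can do so for only a small fraction of the systems. Lemma 2.1 applies. ∎

## 4 Non-Monotone Pruning

**What a hard digraph must do.** Consider a digraph with three layers: sources, a small middle layer $Q$, and sinks. Scale so that selecting $k$ sources alone gives value $1$, and selecting all of $Q$ alone also gives value $1$.

Suppose a solution leaves a subset $U\subseteq Q$ of density $\mu$ unselected. The middle layer contributes $1-\mu$. If the selected sources send about a $\mu$ fraction of their arcs into $U$, the total is about $1$ for every $\mu$. If instead some $k$ sources send all their arcs into a tiny set $U$, the total is about $2$. We need such a group of sources to exist only inside the encoding of a satisfiable formula.

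**Theorem 4.1 (Pruning Hardness for Directed Cuts).** Assume ETH, and fix $c\ge1$ and $\delta,\varepsilon\in(0,1)$. No deterministic polynomial-time algorithm prunes every instance of Max-$k$-DiCut to at most $k^cn^{1-\delta}$ vertices with containment $1/2+\varepsilon$ at budget $k$. This holds for simple unweighted acyclic digraphs with three layers. Under randomized ETH it also holds for randomized algorithms.

*Proof sketch (full proof in Appendix C).*

*Construction.* Each formula gives a graph with independence number $a$ if it is satisfiable, and at most $(1-\gamma)a$ otherwise. The sources are the independent sets $W$ of a fixed size $L\ll a$. A source points to the hash values of all tuples in $W^\ell$, where $\ell\ll L$.

*Satisfiable formulas.* The $\binom aL$ subsets of one independent set of size $a$ use only $a^\ell$ tuples. These hash into a tiny part of $Q$.

*Unsatisfiable formulas.* Any $U\subseteq Q$ is favored by only $O(a^\ell)$ tuples, across all formulas together. If a constant fraction of $W^\ell$ lies among them, then one of a few probability vectors on the vertices gives $W$ unusually large weight. A weighted form of Zykov's theorem shows that there are far fewer than $\binom aL$ such sets $W$.

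*Conclusion.* A good core must keep a source of a satisfiable formula, but it is too small to keep a source of every formula. ∎

An approximate solution is itself a core of size $k$, which gives the following.

**Corollary 4.2.** Under ETH, Max-$k$-DiCut has no polynomial-time $(1/2+\varepsilon)$-approximation for any fixed $\varepsilon>0$.

The algorithm of [AHS01] achieves $1/2$ for a prescribed size $|S|$. Running it for each size up to $k$ matches Corollary 4.2.

**Remark 4.3 (Penalized facility location).** The context-selection proxy of [Kuh26] is a facility-location function minus a convex non-decreasing function of $|S|$. Directed cuts have this form if arbitrary clients are allowed. Create one client for each arc, served by both endpoints. Give each vertex $v$ another $\Delta-\deg^-(v)$ private clients, where $\Delta$ is the maximum in-degree. The directed cut is the number of clients served minus $\Delta|S|$. So Theorem 4.1 covers non-negative objectives of this form with $0/1$ similarities and a linear penalty.

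**Can a different summary do better?** A kernel may merge vertices, introduce weights, or switch to another problem. Under a stronger hypothesis, none of this improves the ratio.

**Theorem 4.4 (Kernel Hardness).** Assume non-uniform nondeterministic ETH, and fix $c\ge1$ and $\delta,\varepsilon\in(0,1)$. Then Max-$k$-DiCut has no $(1/2+\varepsilon)$-approximate kernel of size $k^cn^{1-\delta}$.

*Proof.* See Appendix D. ∎

A polynomial-time $1/2$-approximation is a $1/2$-approximate kernel of constant size, so this threshold is exact.

**The barrier needs both directed arcs and small cores.** The following bounds use standard high-degree arguments, in the style of [Man19].

**Theorem 4.5 (Near-Exact Containment).**

1. For undirected cuts, the $p\ge k$ vertices of largest degree have containment at least $1-8k/p$ at every budget $j\le k$.
2. For directed cuts and $\varepsilon\in(0,1)$, a core of at most $2\lceil k^2/\varepsilon\rceil^k$ vertices with containment $1-\varepsilon$ at every budget $j\le k$ can be found in polynomial time. Moreover, Max-$k$-DiCut has a $(1-\varepsilon)$-approximation in time $\lceil k^2/\varepsilon\rceil^{O(k)}\mathrm{poly}(n)$, and a $(1-\varepsilon)$-approximate kernel of size $\lceil k^2/\varepsilon\rceil^{O(k)}$.

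*Proof.* See Appendix E. ∎

## 5 Conclusion

Under the stated assumptions and size bounds, explicit access to the objective improves neither containment factor of [Kuh26]. Coverage already forces $1-1/e$, and directed cuts already force $1/2$.

Three questions remain for directed cuts. Can ETH be replaced by $\mathrm P\ne\mathrm{NP}$? Does the barrier persist for cores of size $rn$ with a small constant $r$, as it does for coverage? What is the smallest core size, between polynomial and $k^{O(k)}$, at which $1/2$ can be beaten?

## Appendix A. Additional Related Work

**The factor $1/2$.** Alaluf et al. [AEF+20] obtain $1/2-\varepsilon$ for non-monotone objectives in a stream, using exponential-time post-processing. Rubinstein and Zhao [RZ22] prove a matching barrier for small-memory random-order streaming and give an offline parameterized $0.539$-approximation. Their lower bound restricts oracle access to stored elements, so it does not apply to an algorithm that reads the whole input.

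**Directed cuts.** Du [Du26] studies explicit-input hardness for Max-$k$-DiCut, including unique-games tests, and asks whether the NP-hardness ratio $12/13$ can be lowered. Corollary 4.2 reaches the optimal ratio under ETH. It does not answer the NP-hardness question. We know of no earlier proof of the threshold $1/2$ under ETH.

**Hardness constructions.** Using large partial solutions as vertices is the birthday repetition of [AIM14]. It was applied to Densest $k$-Subgraph in [BKRW17, Man17], and those reductions are the closest to ours. Their conclusions bound the number of edges lying *entirely* inside a small set. A cut gives partial credit, so we must bound the sources with even a small *fraction* of their neighbors in such a set. Lemma C.3 supplies this bound and is the main new step.

The symmetrization in Lemma C.2 is due to Zykov [Zyk49] and Motzkin and Straus [MS65]. Lemma C.4 is a form of the leftover hash lemma [ILL89].

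**Kernel lower bounds.** Appendix D uses the covering argument of Fortnow and Santhanam [FS11]. Dell and van Melkebeek [DvM14] extended it to protocols, and [LPRS17] applied it to approximate kernels.

## Appendix B. Full Proof of Theorem 3.1

**Proof overview.** We import Feige's gap instances, combine them using bounded independence, and apply Lemma 2.1.

**Fact B.1** ([Fei98, proof of Theorem 5.3]; see also [KPV13]). For every $\zeta>0$ there are a constant $C$ and a polynomial-time reduction with the following properties. A 3-CNF formula is mapped to an integer $k$ and at most $Ck$ subsets of a universe $\Omega$, each of size $|\Omega|/k$.

- If the formula is satisfiable, some $k$ sets cover $\Omega$.
- Otherwise, any $j\le k$ sets cover at most a $1-e^{-j/k}+\zeta$ fraction of $\Omega$.

We may assume $\varepsilon<1$. Set $\sigma=\varepsilon/6$, $\zeta=\sigma^2$, $\theta=\varepsilon/2$ and $r=\sigma\theta/(4C)$. Choose a constant $t\ge2$ with $2^t/t!\le\sigma$. The type of a formula is its value of $k$. Choose $m=\mathrm{poly}(\nu)$ with $m\ge4k^c/(\sigma\theta)$ for every type.

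**Step 1 (Construction).** Take $m$ formulas of type $k$, with universes $\Omega_1,\dots,\Omega_m$. Choose a finite field $\mathbb F$ of polynomial size with $|\mathbb F|\ge m$ and $|\mathbb F|\ge|\Omega_i|/\sigma$ for all $i$. Fix distinct points $y_1,\dots,y_m\in\mathbb F$. Fix maps $\pi_i:\mathbb F\to\Omega_i$ whose fibers have size at most $(1+\sigma)|\mathbb F|/|\Omega_i|$.

The new universe consists of the polynomials $g$ over $\mathbb F$ of degree less than $t$. A set $A$ of system $i$ covers $g$ if $\pi_i(g(y_i))\in A$. This instance has polynomial size and $n\le Cmk$ sets. If some formula is satisfiable, then $\mathrm{OPT}_k=1$.

**Step 2 (Mixing does not help).** Let $S$ contain $x_ik$ sets from system $i$, where $\sum_ix_i\le1$. Suppose that $x_i\le\sigma$ for every satisfiable formula $i$. Let $c_i$ be the fraction of $\Omega_i$ that these sets cover. Then $c_i\le x_i$, and
$$c_i\le1-e^{-x_i}+\sigma x_i .$$
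For $x_i\le\sigma$ this follows from $x\le1-e^{-x}+x^2/2$. For $x_i>\sigma$ it follows from Fact B.1, since $\zeta\le\sigma x_i$.

Let $E_i$ be the event that a uniformly random $g$ is covered by the sets of $S$ from system $i$. These events are $t$-wise independent. Their probabilities satisfy
$$p_i\le(1+\sigma)c_i\le1-e^{-x_i}+2\sigma x_i,\qquad \sum_ip_i\le2 .$$

By the Bonferroni inequalities, both $\Pr[\bigcup_iE_i]$ and $1-\prod_i(1-p_i)$ lie between the same inclusion–exclusion sums of orders $t-1$ and $t$. These sums differ by at most $2^t/t!\le\sigma$. Also, $1-\prod_i(1-p_i)$ is non-decreasing and $1$-Lipschitz in each $p_i$. Hence
$$f(S)\le1-e^{-\sum_ix_i}+3\sigma\le1-1/e+\varepsilon/2 .$$

**Step 3 (Marking).** Run the pruning algorithm, and mark formula $i$ if the core keeps more than $\sigma k$ of its sets. The number of marked formulas is at most
$$\frac{rCmk+k^c}{\sigma k}\le\frac{\theta m}2 .$$
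Suppose exactly one formula is satisfiable. When it is unmarked, Step 2 bounds every feasible subset of the core by $1-1/e+\varepsilon/2$. All values are at most $1$, so the containment guarantee forces it to be marked with probability at least $\varepsilon/2=\theta$. Lemma 2.1 now decides 3-SAT in polynomial time. ∎

## Appendix C. Full Proof of Theorem 4.1

**Proof overview.** Section C.1 turns formulas into graphs. Section C.2 shows that, for an unsatisfiable formula, a small family of tuples can serve only a few independent sets. Section C.3 hashes the tuples of all formulas into one small layer. Section C.4 builds the digraph and completes the proof.

Fix a constant $\sigma\in(0,1/4]$. All estimates are for sufficiently large $\nu$, and hidden constants may depend on $\sigma$. Set
$$z=\lceil\nu^{1/11}\rceil,\qquad a=z^{12},\qquad L=z^{10},\qquad \ell=z^6,\qquad k_0=\binom aL,\qquad \Lambda=(3a)^L .$$
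Then $2^{z^{10}}\le k_0\le\Lambda=2^{O(\nu^{10/11}\log\nu)}$.

### C.1 Gap instances

Dinur's PCP theorem [Din07] maps a formula in $\mathcal F_\nu$, in polynomial time, to a 3-CNF formula with $b\le\nu\cdot\mathrm{polylog}(\nu)$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least $\gamma_0b$ clauses, where $\gamma_0\in(0,1)$ is an absolute constant.

Form the usual graph with one vertex for each occurrence of a literal. Join two occurrences if they share a clause or are complementary. Its independence number is the maximum number of simultaneously satisfiable clauses. Since $b\le a$, we may take $\lfloor a/b\rfloor$ disjoint copies and add $a-b\lfloor a/b\rfloor$ isolated vertices. With $\gamma=\gamma_0/2$ this gives the following.

**Fact C.1.** A formula in $\mathcal F_\nu$ can be mapped in polynomial time to a graph on at most $3a$ vertices. Its independence number is $a$ if the formula is satisfiable, and at most $(1-\gamma)a$ otherwise.

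### C.2 Few independent sets are captured

In this subsection, $G=(V,E)$ has at most $3a$ vertices and independence number at most $(1-\gamma)a$. Let $\mathcal I$ be its family of independent sets of size $L$.

**Lemma C.2 (Weighted count).** Every probability vector $x$ on $V$ satisfies
$$\sum_{W\in\mathcal I}\ \prod_{v\in W}x(v)\ \le\ k_0\,a^{-L}\exp\!\Big(-\frac{\gamma L(L-1)}{2a}\Big).$$

*Proof.* Suppose two adjacent vertices have positive weight. No monomial contains both, so the left side is affine in the amount of weight moved from one to the other. We can therefore move all their weight to one of them without decreasing it. Repeating this makes the support independent, and hence of size at most $a'=\lfloor(1-\gamma)a\rfloor$.

Since $a'\ge L$, Maclaurin's inequality bounds the sum by
$$\binom{a'}{L}(a')^{-L}=k_0\,a^{-L}\prod_{i=0}^{L-1}\frac{1-i/a'}{1-i/a}.$$
The factor with index $i$ is at most $1-i(1/a'-1/a)\le e^{-\gamma i/a}$. ∎

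Say that a family of tuples $B\subseteq V^\ell$ *captures* $W\in\mathcal I$ if $|B\cap W^\ell|\ge\sigma L^\ell$.

**Lemma C.3 (Capture bound).** If $|B|\le za^\ell$, then $B$ captures at most $|B|\,k_0\,e^{-\gamma z^8/4}$ members of $\mathcal I$.

*Proof.* We may assume $B\neq\emptyset$.

**Step 1 (A predictor for $B$).** Let $\pi$ be a sequence of fewer than $\ell$ vertices. Among the tuples of $B$ that begin with $\pi$, let $\beta_\pi(v)$ be the fraction whose next entry is $v$. If no tuple of $B$ begins with $\pi$, let $\beta_\pi$ be uniform. Define
$$x_\pi(v)=\Big(1-\frac1\ell\Big)\beta_\pi(v)+\frac1{\ell|V|},\qquad \lambda_\pi(v)=\ln\frac1{x_\pi(v)} .$$
Then $x_\pi$ is a probability vector, and $0\le\lambda_\pi(v)\le H:=\ln(3a\ell)$.

For $\tau\in B$, the product $\prod_j\beta_{\tau_{<j}}(\tau_j)$ telescopes to $1/|B|$. Since $(1-1/\ell)^\ell\ge e^{-2}$,
$$\sum_{j=1}^\ell\lambda_{\tau_{<j}}(\tau_j)\le\ln|B|+2\qquad(\tau\in B).\tag{1}$$

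**Step 2 (A captured set has large weight).** Suppose $B$ captures $W$. Write $\bar\lambda_\pi=\frac1L\sum_{v\in W}\lambda_\pi(v)$, and draw $\tau$ uniformly from $W^\ell$. The variables
$$\bar\lambda_{\tau_{<j}}-\lambda_{\tau_{<j}}(\tau_j),\qquad j=1,\dots,\ell,$$
are martingale differences of absolute value at most $H$. By Azuma's inequality, their sum exceeds $H\sqrt{2\ell\ln(2/\sigma)}$ with probability at most $\sigma/2$.

On the other hand, $\tau\in B$ with probability at least $\sigma$. So for some $\tau\in B$ the sum does not exceed this bound. Combine this with (1) and average over $j$. Some proper prefix $\pi$ of this tuple, possibly empty, satisfies
$$\bar\lambda_\pi\le\ln a+\eta,\qquad\text{where}\quad\eta=\frac{\ln z+2}{\ell}+H\sqrt{\frac{2\ln(2/\sigma)}{\ell}}=O(z^{-3}\log z).$$
Equivalently,
$$\prod_{v\in W}x_\pi(v)\ge a^{-L}e^{-\eta L}.\tag{2}$$

**Step 3 (Counting).** The vectors $x_\pi$ depend only on $B$, and the tuples of $B$ have at most $\ell|B|$ proper prefixes. For each prefix, Lemma C.2 bounds the number of $W\in\mathcal I$ that satisfy (2). The number of captured sets is therefore at most
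$$\ell\,|B|\,k_0\exp\!\Big(\eta L-\frac{\gamma L(L-1)}{2a}\Big).$$
Here $\ln\ell+\eta L=O(z^7\log z)$, while $L(L-1)/a=z^8-o(1)$. The claim follows. ∎

### C.3 Hashing all formulas into one layer

Take $m\le2^\nu$ formulas, with graphs $G_i=(V_i,E_i)$ from Fact C.1. A *key* is a pair $(i,\tau)$ with $\tau\in V_i^\ell$. Encode the keys as distinct bit strings of a common length $w=\mathrm{poly}(\nu)$.

Let $q$ be the power of two in $[a^\ell/\sigma,\,2a^\ell/\sigma)$. Let $\mathbb F$ be the field of characteristic two with $q^2w\le|\mathbb F|<2q^2w$. For a key $\kappa$, let $g_\kappa$ be the polynomial whose coefficients are the bits of $\kappa$. For a *seed* $s=(y,u)\in\mathbb F^2$, let $h_s(\kappa)\in[q]$ consist of the first $\log_2q$ coordinates of $u\,g_\kappa(y)$ in a fixed basis over $\mathbb F_2$.

For distinct keys, $g_\kappa-g_{\kappa'}$ has fewer than $w$ roots. At any other $y$, the element $u\,(g_\kappa(y)-g_{\kappa'}(y))$ is uniform. Thus
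$$\Pr_s[h_s(\kappa)=h_s(\kappa')]\le\frac1q+\frac1{q^2}.\tag{3}$$

Put $D=|\mathbb F|^2$ and $Q=\mathbb F^2\times[q]$. Then $|Q|=e^{O(z^6\log z)}\le\sigma k_0$.

**Lemma C.4 (Few keys favor a given set).** Let $U\subseteq Q$ have density $\mu$. Let $B$ be the set of keys $\kappa$ with $\Pr_s[(s,h_s(\kappa))\in U]>\mu+\sigma$. Then $|B|\le q/\sigma^2\le za^\ell$.

*Proof.* Suppose $B\ne\emptyset$. Let $\rho$ be the distribution of $(s,h_s(\kappa))$ for independent uniform $s$ and $\kappa\in B$. By (3),
$$\|\rho\|_2^2\le\frac1D\Big(\frac1{|B|}+\frac1q+\frac1{q^2}\Big).$$
Since $\rho(U)>\mu+\sigma$, the $\ell_1$ distance from $\rho$ to the uniform distribution exceeds $2\sigma$. Cauchy–Schwarz gives
$$4\sigma^2<|Q|\,\|\rho\|_2^2-1\le\frac q{|B|}+\frac1q .$$
As $1/q\le\sigma^2$, we get $|B|\le q/\sigma^2\le2a^\ell/\sigma^3\le za^\ell$. ∎

### C.4 The digraph

The three layers are as follows.

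- There is a *source* $(i,W)$ for each $i$ and each independent set $W$ of size $L$ in $G_i$.
- The *middle layer* is $Q$.
- There are $R=\lceil k_0L^\ell/q\rceil\le k_0$ *sinks*.

The source $(i,W)$ has an arc to $(s,h_s(i,\tau))$ for every seed $s$ and every $\tau\in W^\ell$. Repeated arcs are kept only once. Every middle vertex has an arc to every sink. Add isolated vertices so that $n=3m\Lambda$. The digraph can be built in time $\mathrm{poly}(m\Lambda)$.

Set
$$k=k_0+|Q|,\qquad d=DL^\ell,\qquad M=k_0d .$$
From $|Q|\le\sigma k_0$ we have
$$k\le(1+\sigma)k_0\le2\Lambda,\qquad M\le R|Q|\le(1+\sigma)M.\tag{4}$$
Let $f$ be the directed cut function.

**Lemma C.5 (Gap).**

1. If some formula is satisfiable, then $\mathrm{OPT}_k\ge2(1-\sigma)M$.
2. If $|S|\le k$ and $S$ contains no source of a satisfiable formula, then $f(S)\le(1+5\sigma)M$.

*Proof.* For part 1, we first bound the out-degree of a source $(i,W)$. For each seed, the number of distinct hash values of its $L^\ell$ keys is at least $L^\ell$ minus the number of colliding pairs. By (3), the average number of colliding pairs is at most $L^{2\ell}/q\le\sigma L^\ell$. So the out-degree is at least $(1-\sigma)d$.

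Now let $I$ be an independent set of size $a$ in some $G_i$, and put
$$U=\{(s,h_s(i,\tau)):s\in\mathbb F^2,\ \tau\in I^\ell\}.$$
Its density is at most $a^\ell/q\le\sigma$. Select $Q\setminus U$ together with the $k_0$ sources $(i,W)$ with $W\subseteq I$. This uses at most $k$ vertices, and every arc leaving a selected vertex is cut. The value is at least
$$(1-\sigma)R|Q|+(1-\sigma)k_0d\ge2(1-\sigma)M.$$

For part 2, let $U=Q\setminus S$ have density $\mu$. By (4), the selected middle vertices contribute at most $(1-\mu)(1+\sigma)M$.

Let $B$ be the set of keys from Lemma C.4, and put $B_i=\{\tau:(i,\tau)\in B\}$. Call a source $(i,W)\in S$ *exceptional* if $B_i$ captures $W$. Every source in $S$ belongs to an unsatisfiable formula. So by Lemma C.3 the number of exceptional sources is at most
$$\sum_i|B_i|\,k_0e^{-\gamma z^8/4}\le za^\ell k_0e^{-\gamma z^8/4}\le\sigma k_0 ,$$
where we used $\ln(za^\ell)=O(z^6\log z)$. Together they contribute at most $\sigma M$.

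For any other source in $S$, less than a $\sigma$ fraction of its keys lie in $B$. Each remaining key is hashed into $U$ by at most a $\mu+\sigma$ fraction of the seeds. Such a source therefore contributes at most $(\mu+2\sigma)d$, and there are at most $(1+\sigma)k_0$ of them. Altogether,
$$f(S)\le(1+\sigma)\big[(1-\mu)+(\mu+2\sigma)\big]M+\sigma M\le(1+5\sigma)M .$$
∎

**Proof of Theorem 4.1.** Take $\sigma=\varepsilon/8$ and $m=\Lambda^{\lceil(c+2)/\delta\rceil}=2^{o(\nu)}$. Then
$$\frac{1+5\sigma}{2(1-\sigma)}\le\frac12+\frac\varepsilon2,\qquad k^cn^{1-\delta}\le(2\Lambda)^c\cdot3\Lambda\cdot m^{1-\delta}\le\frac{3\cdot2^c}{\Lambda}\,m\le\frac{\varepsilon m}4.\tag{5}$$

Given $m$ formulas, build the digraph and run the pruning algorithm. Mark formula $i$ if the core contains one of its sources. By (5), at most $\varepsilon m/4$ formulas are marked.

Suppose exactly one formula is satisfiable. When it is unmarked, Lemma C.5 and (5) bound every feasible subset of the core by $(1/2+\varepsilon/2)\mathrm{OPT}_k$. The expected containment is at least $1/2+\varepsilon$, so this formula is marked with probability at least $\varepsilon/2$.

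Apply Lemma 2.1 with a single type and $\theta=\varepsilon/2$. It decides satisfiability in $\mathcal F_\nu$ in time $\mathrm{poly}(m\Lambda)=2^{O(\nu^{10/11}\log\nu)}$. This contradicts ETH if the pruning algorithm is deterministic, and randomized ETH otherwise. ∎

## Appendix D. Full Proof of Theorem 4.4

**Proof overview.** A few reduced instances account for all unsatisfiable formulas. Storing them together with their optimal solutions gives short certificates of unsatisfiability.

Suppose the kernel exists. Choose $\sigma$ and $m$ as in (5). Each list of $m$ formulas determines a digraph, and hence a reduced instance. By (5) this instance has fewer than $m$ bits, so there are fewer than $2^m$ possibilities.

**Step 1 (Covering).** Let $X$ be a nonempty set of unsatisfiable formulas in $\mathcal F_\nu$. Some reduced instance $y$ arises from more than $(|X|/2)^m$ lists in $X^m$. More than half of the formulas in $X$ must occur in these lists. Store $y$ and one optimal solution of $y$, remove those formulas from $X$, and repeat.

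Start with all unsatisfiable formulas. Since $|\mathcal F_\nu|=2^{O(\nu\log\nu)}$, the process ends after $O(\nu\log\nu)$ rounds.

**Step 2 (Verification).** On input $\varphi$, guess a list of $m$ formulas in $\mathcal F_\nu$ that contains $\varphi$. Build its digraph and reduced instance, and reject unless that instance is stored. Lift the stored optimal solution to a set $S$. Accept if $f(S)\le(1+5\sigma)M$.

If $\varphi$ is unsatisfiable, Step 1 supplies a list of unsatisfiable formulas that contains $\varphi$ and has a stored reduced instance. By part 2 of Lemma C.5, this guess is accepted.

If $\varphi$ is satisfiable, then part 1 of Lemma C.5 and (5) show that every lifted optimal solution has
$$f(S)\ge(1/2+\varepsilon)\cdot2(1-\sigma)M>(1+5\sigma)M .$$
So every guess is rejected.

This is a nondeterministic circuit for unsatisfiability of size $\mathrm{poly}(m\Lambda)=2^{o(\nu)}$, contrary to the hypothesis. ∎

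## Appendix E. Full Proof of Theorem 4.5

Fix $1\le j\le k$ and an optimal set $O$ for budget $j$.

**Undirected cuts.** Assume $p<n$, and let $P$ hold the $p$ vertices of largest degree. Write $\mathrm{vol}(S)$ for the sum of the degrees in $S$. A uniformly random subset of $S$ cuts each edge meeting $S$ with probability $1/2$. Hence $\mathrm{vol}(S)\le4\,\mathrm{OPT}_j$ whenever $|S|\le j$.

Let $A$ be a uniformly random subset of $P\setminus O$ of size $|O\setminus P|$, and put $S=(O\cap P)\cup A$. Let $Z$ count the edges inside $S$ that meet $A$. Since $\mathrm{vol}(A)\ge\mathrm{vol}(O\setminus P)$,
$$f(S)=f(O\cap P)+\mathrm{vol}(A)-2Z\ge f(O)-2Z .$$
Conditioned on $u\in S$, any other vertex lies in $A$ with probability at most $|O\setminus P|/(p-|O\cap P|)\le k/p$. Therefore $\mathbb E Z\le(k/p)\,\mathbb E\,\mathrm{vol}(S)\le(4k/p)\mathrm{OPT}_j$, which proves part 1.

**Directed cuts.** Put $t=\lceil k^2/\varepsilon\rceil\ge2$. Let $T(S)$ hold the $t$ vertices outside $S$ with the largest marginal values $f(v\mid S)=f(S\cup\{v\})-f(S)$, or all vertices outside $S$ if fewer remain. Build a tree with root $\emptyset$, in which a node $S$ with $|S|<k$ has the children $S\cup\{v\}$ for $v\in T(S)$. Let $P$ be the union of all nodes. Then $|P|\le2t^k$.

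Descend from the root, adding elements of $O$ for as long as possible. If we reach $O$, then $O\subseteq P$. Otherwise we reach $S\subsetneq O$ with $T(S)\cap O=\emptyset$, and so $|T(S)|=t$.

Let $A$ be a uniformly random subset of $T(S)$ of size $|O\setminus S|$, and let $Z$ count the arcs inside $A$. By the choice of $T(S)$ and submodularity,
$$f(S\cup A)=f(S)+\sum_{v\in A}f(v\mid S)-Z\ \ge\ f(S)+\sum_{v\in O\setminus S}f(v\mid S)-Z\ \ge\ f(O)-Z .$$
There are at most $t\cdot\mathrm{OPT}_1$ arcs inside $T(S)$, and each lies inside $A$ with probability at most $(k/t)^2$. Thus $\mathbb EZ\le\varepsilon\,\mathrm{OPT}_j$, and $P$ has containment $1-\varepsilon$.

Enumerating all feasible sets $S\cup A$, with $S$ a node and $A\subseteq T(S)$, takes time $t^{O(k)}\mathrm{poly}(n)$. This is the approximation scheme. If $n\ge t^k$, the whole computation takes polynomial time, so it yields the core and can serve as the lifting algorithm of a trivial kernel. If $n<t^k$, the input itself is a core and a kernel of the required size. ∎
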